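# Synthesis of the Terminal Gradient of Optimization Algorithms: The Price of Causal and Finite-Order Zames–Falb Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-horizon synthesis of first-order methods can be made convex by requiring the Zames–Falb multiplier to be causal. For the terminal distance, nothing is lost. We ask how much noncausality is needed when the objective is the terminal gradient. Let $\tau$ be the horizon, $\kappa$ the condition number and $n=\min\{\tau,\sqrt\kappa\}$. Over all linear time-varying algorithms, the best causally certified bound on the squared gradient is $\Theta(n^2)$ times the unrestricted one. With $b\ge1$ anticausal taps, the factor is of order $ne^{-\Theta(b)}$ until $b$ reaches order $\log n$. For smooth convex functions, causal, fixed-order and unrestricted multipliers therefore certify exactly the rates $\tau^{-2}$, $\tau^{-3}$ and $\tau^{-4}$. For every exponent strictly between 3 and 4, $\Theta(\log\tau)$ taps are necessary and sufficient.

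## I. INTRODUCTION

An algorithm that is stopped after a fixed number of steps is often judged by its last gradient, which can be measured. Abdelsamed, Gramlich, Ebenbauer and Scherer [1] design algorithms for a fixed horizon by searching jointly for a linear time-varying algorithm and a Zames–Falb multiplier. They make the search convex by restricting the multiplier to be causal. For the terminal distance they recover the Information-Theoretic Exact Method (ITEM) [2], which is optimal [3], so the restriction costs nothing. They also name the terminal gradient as an objective for their framework. We ask what causality costs for this objective, and how many anticausal taps remove the cost.

One relevant line of work concerns small gradients of smooth convex functions. Simple arguments give the rate $\tau^{-3}$ for the squared gradient norm [4], [5]. The optimal rate $\tau^{-4}$ is reached with the method OGM-G of Kim and Fessler [6], whose proof compares every iterate with the last one. The best constant among fixed-step methods was attained in [7] and proved optimal by Grimmer, Jo and Park [8], who eliminate the algorithm from its certificate. A related elimination for strongly convex functions appears in [9]. Limits for algorithms that do not know the horizon are studied in [10].

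A second line concerns the certificates themselves. Zames–Falb multipliers correspond to combinations of interpolation inequalities [11], [12]. Numerical searches commonly use multipliers with a fixed number of taps [13], and simple certificates for given methods are sought in [14]. We know of no earlier bound on what multipliers of a given anticausal order can certify for the gradient when the algorithm is free.

We make two contributions. First, we prove such a bound, for every horizon and every $\kappa\ge4$. It shows that $\tau^{-3}$ is a barrier for all Lyapunov proofs that compare iterates only within a window of fixed length. The proof reads the multiplier as a nonreversible Markov chain. Second, we construct algorithms whose certified bound improves exponentially with the order, as the lower bound permits. In particular, $O_\varepsilon(\log\tau)$ taps certify the rate $\tau^{-4+\varepsilon}$, whereas the certificate of OGM-G has a number of taps linear in $\tau$.

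Section II fixes the setting and Section III poses the problem. Section IV states and proves the main theorem. Section V draws consequences, and Section VI concludes.

**Notation:** Intervals of indices contain integers only. The vectors $\mathbf 1$ and $\mathbf e_t$ are the all-ones vector and a unit vector. The total mass of a measure $\nu$ is $|\nu|$.

## II. CLASS OF OBJECTIVE FUNCTIONS, ALGORITHMS AND MULTIPLIERS

Let $f$ be $\mu$-strongly convex and $L$-smooth, with a minimizer $z_\star$. We assume $\kappa=L/\mu\ge4$ and allow $\mu=0$, that is, $\kappa=\infty$. We normalize $L=1$, $z_\star=0$ and $f(0)=0$, and put $q=1/\kappa$. As in [1], an algorithm with initial point $\xi$ is
$$z=\mathbf 1\xi+Gw,\qquad w_t=\nabla f(z_t),\quad t\in[1,\tau],\tag{1}$$
where $G$ is strictly lower triangular. We write all signals as scalars. Every certificate below holds in any dimension when products are read as inner products.

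Define
$$g=\frac{w-qz}{1-q},\qquad v=\frac{z-w}{1-q},\qquad\text{so that}\quad z=g+v,\quad w=g+qv.$$
For fixed $\xi$, the map $w\mapsto g$ is a causal bijection with causal inverse.

A matrix $M\in\mathbb R^{\tau\times\tau}$ is *doubly hyperdominant* if its off-diagonal entries are nonpositive and its row and column sums are nonnegative. Each such *multiplier* gives the Zames–Falb constraint $g^\top Mv\ge0$.

Let the index $0$ stand for the minimizer. For distinct $i,j\ge1$, set
$$\lambda_{ij}=-M_{ji},\qquad \lambda_{0j}=(M\mathbf 1)_j,\qquad\lambda_{i0}=(M^\top\mathbf 1)_i .$$
This identifies multipliers with *circulations* on $[0,\tau]$, that is, nonnegative edge weights with equal inflow and outflow at each node.

Put $\phi_t=(f(z_t)-w_t^2/2)/(1-q)-qv_t^2/2$ and $\phi_0=g_0=v_0=0$. The interpolation inequalities of [11] read $Q_{ij}\ge0$, where
$$Q_{ij}=\phi_i-\phi_j-g_j(v_i-v_j).$$
For a circulation the $\phi_t$ cancel, and $\sum_{i,j}\lambda_{ij}Q_{ij}=g^\top Mv$.

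**Definition 1.** A multiplier has *anticausal order* at most $b$ if $M_{ji}=0$ whenever $i>j+b$. Order $0$ means causal. Weights $\lambda$ have *width* at most $m$ if, for every $t$, at most $m$ indices $j\in[1,t]$ satisfy $\lambda_{ij}>0$ for some $i>t$.

The width never exceeds the order. Neither notion restricts the causal part of $M$.

**Example 1.** A Lyapunov proof that at step $t$ uses only interpolation inequalities among $z_\star,z_{t-b},\dots,z_t$ sums to a multiplier of order at most $b$. The proof of OGM-G uses $Q_{\tau j}$ for every $j$, so its order and width are $\tau-1$.

**Lemma 1.** For every $G$ there is a positive diagonal matrix $\Delta$ such that $\xi^2-g^\top\Delta v$ is positive definite in $(\xi,w)$.

*Proof.* We have $-g_tv_t=(g_t-z_t/2)^2-z_t^2/4$, and $z_t$ is linear in $\xi,g_1,\dots,g_{t-1}$. Choose $\Delta_{11},\Delta_{22},\dots$ successively small enough. ∎

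## III. PROBLEM FORMULATION

We take the relaxed synthesis problem of [1], use the last gradient as the performance output, and limit the order of the multiplier.

**Problem 1.** Determine the infimum $p_b$ of all $p$ for which some algorithm (1) and some multiplier of anticausal order at most $b$ satisfy
$$w_\tau^2+g^\top Mv\le p\,\xi^2\qquad\text{for all }\xi\in\mathbb R,\ w\in\mathbb R^\tau.\tag{2}$$

Inequality (2) certifies $\|\nabla f(z_\tau)\|^2\le pL^2\|\xi-z_\star\|^2$. The value $p_0$ corresponds to the causal restriction of [1], and $p_\infty$ is the unrestricted value.

The answer involves the ITEM sequence [2], given by $A_0=0$ and
$$A_{t}=\frac{(1+q)A_{t-1}+2+2\sqrt{(1+A_{t-1})(1+qA_{t-1})}}{(1-q)^2}.$$
It satisfies
$$A_{t-1}=\chi(A_t),\qquad \chi(A):=(1+q)A-2\sqrt{A(1+qA)}.\tag{3}$$
The first formula gives $\sqrt{A_t}\ge1+\sqrt{A_{t-1}}$, so $A_t\ge t^2$. Inserting $\sqrt{qA}\le\sqrt{1+qA}\le1+\sqrt{qA}$ into (3) and using $\sqrt q\le\frac12$ gives
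$$\sqrt{A_{t-1}}\le(1-\sqrt q)\sqrt{A_t}\le\sqrt{A_{t-1}}+4.\tag{4}$$
Let $n=\min\{\tau,\sqrt\kappa\}$. Iterating (4) with $(1-\sqrt q)^{-1}\le e^{2\sqrt q}$ yields
$$A_\tau\le16e^4\tau^2\ \text{ if }\tau\le\sqrt\kappa,\qquad A_\tau\le e^{10}A_s\ \text{ if }s\ge\tau-n/2.\tag{5}$$

## IV. ROBUST ANALYSIS AND SYNTHESIS OF THE TERMINAL GRADIENT PROBLEM

**Theorem 1.** Let $\tau\ge2$, $4\le\kappa\le\infty$ and $K=10^6$. There are absolute constants $c,C>0$ such that the following hold.

1. Causal multipliers satisfy $\;1/A_\tau\le p_0\le4/A_{\tau-1}$.
2. Unrestricted multipliers satisfy $\;c/(n^2A_\tau)\le p_\infty\le C/(n^2A_\tau)$.
3. For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$, depending only on $\varepsilon$, such that for all $b\ge1$,
$$\frac{c\,K^{-b}}{nA_\tau}\le p_b\le\frac{C_\varepsilon\max\{e^{-c_\varepsilon b},\,n^{\varepsilon-1}\}}{nA_\tau}.$$

The lower bound in part 3 holds for all multipliers of width at most $b$, whatever their order.

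Part 2 is the benchmark. For $\mu=0$ it is known, with the exact constant [7], [8].

### A. Robust Analysis

We first prove the lower bounds. Let $(G,M,p)$ satisfy (2). By Lemma 1 we may add a small multiple of $\Delta$ to $M$ at an arbitrarily small cost in $p$. This changes neither order nor width. So assume that $p$ and all $\lambda_{0i},\lambda_{i0}$ are positive.

Put $\lambda_i=\sum_j\lambda_{ij}$. The Markov chain on $[0,\tau]$ with transition probabilities $\lambda_{ij}/\lambda_i$ is irreducible and has invariant measure $(\lambda_i)$. The *capacity* [15] of two disjoint sets is
$$\operatorname{cap}(S,B)=\sum_{i\in S}\lambda_i\,\mathbb P_i(\text{the chain hits $B$ before returning to }S).$$
Define
$$D_t=\operatorname{cap}(t,[0,t)),\qquad F_t=\operatorname{cap}([1,t],0),\qquad V_t=1/\operatorname{cap}(\tau,[0,t)).$$
Let $u_t$ be the probability that the chain started at $\tau$ first enters $[0,t]$ at $t$.

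The next lemma removes the algorithm from the problem. It is a probabilistic form of the elimination technique of [8], [9].

**Lemma 2.** For all $t\in[1,\tau]$,
$$F_t\le(1-q)^2pA_t,\qquad V_t\le A_{\tau-t+1}/4,\qquad u_t^2/D_t\le1+4qV_t.$$

*The proof is in Appendix A.*

To use the width, we follow the chain through its successive minima. A *run* consists of an absorbing set $B\ni0$, a start time $t_0$ and an initial measure $\nu$ on $[1,t_0]\setminus B$. For $t\le t_0$, let $\nu_t$ be the distribution of the first visit to $[0,t]\cup B$, with the mass in $B$ deleted. Thus $\nu_{t_0}=\nu$, and the mass decreases to $|\nu_0|=0$ as $t$ decreases. The *width* of the run is $\max_t|\operatorname{supp}\nu_t|$. Its *energy* at time $t$ is $E_t=\nu_t(t)^2/D_t$.

The following estimate is the core of the lower bound.

**Lemma 3.** Every run with $|\nu|=1$ and width at most $m$ has these properties.

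(a) $\ 1\le K^m\operatorname{cap}(\operatorname{supp}\nu,B)\sum_tE_t$.

(b) If $|\nu_{t_1}|\ge\frac12$ and $S\subset[t_1,t_0]\setminus B$ has $\nu(S)\ge\frac13$, then
$$4\le K^m\operatorname{cap}\big(S,B\cup[0,t_1)\big)\sum_{t\ge t_1}E_t .$$

*The proof is in Appendix B.*

*Proof of the lower bounds in Theorem 1.* Consider the run with $t_0=\tau$, $B=\{0\}$ and unit mass at $\tau$. Then $\nu_t(t)=u_t$. For $1\le t'\le t$ we claim
$$|\nu_t|-|\nu_{t'-1}|\le V_{t'}F_t.\tag{6}$$
A path counted on the left has a last visit to $[t',t]$ before it hits $[0,t')$. From there it reaches $0$ without returning to $[1,t]$. The expected number of visits to $r$ before $[0,t')$ is at most $\lambda_rV_{t'}$, by (11) in Appendix A. Summing over $r\in[t',t]$ gives (6).

*Part 1.* If $M$ is causal, the only edge leaving $\tau$ goes to $0$. Hence
$$F_\tau\ge\lambda_{\tau0}=1/V_\tau\ge4/A_1=(1-q)^2,$$
and Lemma 2 gives $p\ge1/A_\tau$.

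*Part 2.* By (6) and Lemma 2, $1\le V_1F_\tau\le pA_\tau^2/4$. With (5), this settles the case $\tau\le\sqrt\kappa$.

For $\tau>\sqrt\kappa$ we use [3, Corollary 4]. It states that in dimension at least $2N+1$, every deterministic method with $N$ first-order oracle calls has an instance on which its output $y$ satisfies $\|y-z_\star\|^2\ge\|\xi-z_\star\|^2/(1+qA_N)$. Take $y=z_\tau$ and $N=\tau-1$. Since $\|\nabla f(y)\|\ge q\|y-z_\star\|$ and $qA_\tau\ge1$, we get $p\ge q/(2A_\tau)$, as required.

*Part 3.* Let $M$ have width at most $b$, with $b\ge1$. Then the run also has width at most $b$. Put $T=K^b$. If $T>n/4$, the claim follows from part 2, so assume $T\le n/4$.

Let $t_1$ be the least $t$ with $|\nu_t|\ge\frac12$, and put $X_t=\sum_{s=t}^\tau(1+4qV_s)$. For $t\ge t_1$, Lemma 3(b) with $S=\{\tau\}$ and Lemma 2 give $4V_t\le TX_t$. Hence $X_t-X_{t+1}\le1+qTX_t$. Because $qT\le\sqrt q/4$, iteration gives
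$$4V_t\le T\ell\,e^{\sqrt q\,\ell/2},\qquad\ell=\tau-t+1.$$

Cut $[t_1,\tau]$, from the top, into intervals of length $N=\lceil n\rceil$, the last possibly shorter. By Lemma 2 and (4), $F_{\tau-jN}\le pA_\tau e^{-2\sqrt q\,jN}$. Applying (6) to each interval gives
$$\frac12\le\frac{TN}{4}\,pA_\tau\sum_{j}(j+1)\,e^{\sqrt qN(1-3j)/2},$$
where $j=0,1,\dots$ ranges over the intervals. Here $N\le2n$ and $\sqrt qN\le2$. If there is more than one interval, then also $\sqrt qN\ge1$. So the sum is at most $e(1-e^{-3/2})^{-2}<5$, and $p\ge1/(5TnA_\tau)$. ∎

### B. Robust Synthesis

Our algorithms first reduce the function value and then the gradient, as in [4], [6].

We call $X\le X'$ *certified* by weights $\lambda\ge0$ if $X'-X-\sum\lambda_{ij}Q_{ij}$ does not involve the $\phi_t$ and is a nonnegative quadratic form. If $w_\tau^2\le p\xi^2$ is certified, then $\lambda$ is a circulation and (2) holds.

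Put $x_t=z_t-w_t$ and $\psi_t=(1-q)(\phi_t+qv_t^2/2)$. Then
$$\hat Q_{ij}:=\psi_i-\psi_j-w_j(x_i-x_j)=(1-q)\big(Q_{ij}+\tfrac q2(v_i-v_j)^2\big).$$
Certificates may therefore use $\hat Q_{ij}$ in place of $Q_{ij}$.

**Lemma 4.** For each $s\ge1$, some algorithm (1) has a causal certificate of $\psi_s\le4\xi^2/A_s$.

*Proof.* We use ITEM and its Lyapunov function [2], written in our coordinates:
$$Y_0=\frac{\xi}{1-q},\qquad z_t=\frac{A_{t-1}v_{t-1}+2\sqrt{A_t}\,Y_{t-1}}{A_t},\qquad Y_t=Y_{t-1}-\sqrt{A_t}\,g_t.$$
By (3), $\sqrt{1+qA_t}-q\sqrt{A_t}=\sqrt{1+qA_{t-1}}$. If $w=0$, induction then gives $z_t=\xi$ and $Y_t=\sqrt{1+qA_t}\,Y_0$. So the recursion has the form (1).

It satisfies $A_tv_t-A_{t-1}v_{t-1}=\sqrt{A_t}(Y_{t-1}+Y_t)$. Hence $P_t=A_t\phi_t+Y_t^2$ obeys
$$P_{t-1}-P_t=A_{t-1}Q_{t-1,t}+(A_t-A_{t-1})Q_{0t}.$$
Since $\phi_t=Q_{t0}$, both $A_t\phi_t\le Y_0^2$ and $Y_t^2\le Y_0^2$ are certified causally.

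Apply Cauchy–Schwarz to $A_sv_s=\sum_{t\le s}\sqrt{A_t}(Y_{t-1}+Y_t)$. By (4), $\sqrt q\sum_{t\le s}\sqrt{A_t}\le\sqrt{A_s}$, so $qv_s^2\le4Y_0^2/A_s$ is certified. Thus $\psi_s\le3(1-q)Y_0^2/A_s\le4\xi^2/A_s$. ∎

The second phase is built from subroutines that imitate a long proximal step, in the spirit of relative-error criteria [16].

**Definition 2.** A *block* of type $(N,a,m)$ takes inputs $\zeta,\beta$ and makes $N$ queries. Each query is $\zeta$ plus a linear combination of $\beta$ and earlier gradients of the block. The pair $(x,w)$ at its last query satisfies
$$(w-\beta)(\zeta-x)\ge a\,(w-\beta)^2.\tag{7}$$
This must be certified, identically in $\zeta$ and $\beta$, by inequalities $\hat Q_{ij}$ between queries of the block, with weights of width at most $m$. We call $a$ the *gain*.

The single query $z=\zeta+\beta$ is a block of type $(1,1,0)$.

**Lemma 5.** From a block of type $(N,a,m)$ and an integer $k\ge1$, one obtains blocks of types
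$$\text{(a) }\ (kN,\ ka,\ m+1),\qquad\qquad\text{(b) }\ (kN,\ k^2a/\pi^2,\ m+k-1).$$

Construction (a) is the optimal Halpern iteration [17], [18]. Construction (b) uses the same pattern of inequalities as OGM-G, with different weights.

*Proof.* The substitution $x\to x-\zeta$, $w\to w-\beta$, $\psi\to\psi-\beta x$ preserves every $\hat Q_{ij}$ between queries. So assume $\zeta=\beta=0$.

Call the given block $k$ times, with inputs $(\zeta_j,\beta_j)$ and outputs $(x_j,w_j)$. In this proof, indices refer to these outputs. Put $r_j=w_j-\beta_j$ and $s_j=\sum_{i\le j}\theta_ir_i$. We shall choose $\beta_j$, $\theta_j$ and $\lambda$ so that $s_k=w_k$ and
$$w_kx_k+\sum_{i,j}\lambda_{ij}\hat Q_{ij}=\sum_{j=1}^kr_j(d_jx_j-d_j'x_{j-1}),\qquad d_1'=0,\quad d_j\ge\gamma\theta_j^2>0.\tag{8}$$
Given this, define $\zeta_j$ by $d_j\zeta_j=d_j'x_{j-1}-2\gamma a\theta_js_{j-1}$. By (7), the $j$-th term on the right of (8) is at most
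$$-2\gamma a\theta_jr_js_{j-1}-ad_jr_j^2\le-\gamma a(s_j^2-s_{j-1}^2).$$
Summing certifies $-w_kx_k\ge\gamma aw_k^2$. So the new gain is $\gamma a$.

(a) Take $\beta_j=(1-1/j)w_{j-1}$, $\theta_j=j/k$ and $\lambda_{j-1,j}=\lambda_{j,j-1}=j(j-1)/k$. Then $s_j=jw_j/k$. Sum the identity
$$jw_jx_j-(j-1)w_{j-1}x_{j-1}+j(j-1)(w_j-w_{j-1})(x_j-x_{j-1})=jr_j\big(jx_j-(j-1)x_{j-1}\big)$$
over $j$ and divide by $k$. This gives (8) with $d_j=j^2/k$ and $\gamma=k$. The new weights add at most $1$ to the width.

(b) Let $\omega=\pi/(2k)$ and $C_j=1/\cos^2(j\omega)$ for $0\le j<k$. Take
$$\beta_j=s_{j-1},\qquad\theta_j=1-C_{j-1}\cos^2(j\omega).$$
Then $\theta_k=1$, so $s_k=w_k$. Also $C_js_j=\sum_{i\le j}(C_i-C_{i-1})w_i$ for $j<k$.

The weights $\lambda_{j,j+1}=C_j-1$ and $\lambda_{kj}=C_j-C_{j-1}$, for $1\le j<k$, form a circulation. Summation by parts gives
$$\sum\lambda_{ij}\hat Q_{ij}=\sum_{j=2}^k\big((C_{j-1}-1)r_j-s_{j-1}\big)(x_j-x_{j-1}),$$
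$$w_kx_k=\sum_{j=1}^k\theta_jr_jx_j+\sum_{j=2}^ks_{j-1}(x_j-x_{j-1}).$$
Their sum is the identity in (8), with $d_j'=C_{j-1}-1$ and $d_j=d_j'+\theta_j=C_{j-1}\sin^2(j\omega)$. Finally,
$$\theta_j=C_{j-1}\sin\omega\,\sin((2j-1)\omega)\le2\omega\,C_{j-1}\sin(j\omega)\cos((j-1)\omega)=2\omega\sqrt{d_j}.$$
So we may take $\gamma=k^2/\pi^2$. The new weights add at most $k-1$ to the width. ∎

For $k>\pi^2$, nesting (b) multiplies the gain per query by a factor above one, while the width grows only additively. The recursion resembles Bennett's time–space trade-off [19]. To pass from width to order, we repeat old queries.

**Lemma 6.** Suppose (2) holds for horizon $s+N$ with a multiplier of width at most $m$. Suppose also that $\lambda_{ij}=0$ whenever $i>j$ and $1\le j\le s$. Then $p_{2m}\le p$ for horizon $s+(m+1)N$.

*Proof.* Directly before each query $i>s$, insert $m$ new queries. They repeat every $z_j$, $1\le j<i$, for which $\lambda_{i'j}>0$ for some $i'\ge i$. Unused positions query $\xi$. The algorithm ignores the inserted gradients.

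Reroute each edge $i\to j$ with $i>j\ge1$. The new route goes from $i$ to the latest preceding copy of $j$, and then through the earlier copies to $j$. This is a circulation of order at most $2m$. On the subspace where all copies of a point have the same gradient as the original, $g^\top Mv$ is unchanged, so (2) holds there.

By Lemma 1, (2) becomes strict on this subspace after an arbitrarily small increase of $p$. For consecutive occurrences $j,j'$ of one point, $Q_{jj'}+Q_{j'j}=-(g_j-g_{j'})^2$. By Finsler's lemma, adding large multiples of these terms makes (2) hold everywhere. The order stays at most $2m$. ∎

*Proof of the upper bounds in Theorem 1.* Run $s$ steps of Lemma 4, followed by a block of gain $a$ with $\zeta=x_s$ and $\beta=0$. If $t$ is its last query, then (7), $\hat Q_{st}$ and $\hat Q_{t0}$ certify
$$aw_t^2\le w_t(x_s-x_t)\le\psi_s-\psi_t\le\psi_s\le4\xi^2/A_s.\tag{9}$$
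Only the block contributes anticausal terms. If the second phase takes at most $n/2$ of the $\tau$ queries, then (5) and (9) give
$$p\le4e^{10}/(aA_\tau).\tag{10}$$

For part 1, use (9) with a single query and $s=\tau-1$. For part 2, apply Lemma 5(b) once, with $k=\lfloor n/2\rfloor\ge n/4$. Applying Lemma 5(a) with the same $k$ gives order $1$ and shows $p_1\le C/(nA_\tau)$.

For part 3, fix $k\ge2$ with $k/(2\pi^2)\ge(2k)^{1-\varepsilon}$. Let $H\ge1$ be the largest integer with
$$4kH\le b\qquad\text{and}\qquad(2k)^{H+1}\le n.$$
If there is none, then $b$ or $n$ is bounded in terms of $\varepsilon$, and the bound on $p_1$ suffices.

Otherwise, start from a single query and apply Lemma 5(b) $H$ times with this $k$. Then apply Lemma 5(a) once, with $J=\lfloor n/(2k)^{H+1}\rfloor$ calls. The resulting block has length $Jk^H$, width at most $Hk+1$, and gain
$$a=J\Big(\frac{k^2}{\pi^2}\Big)^H\ge\frac n{4k}\Big(\frac k{2\pi^2}\Big)^H\ge\frac n{4k}(2k)^{(1-\varepsilon)H}.$$
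After Lemma 6, the order is at most $2(Hk+1)\le b$. The second phase then has length at most $(Hk+2)Jk^H\le Jk(2k)^H\le n/2$.

By maximality of $H$, either $H+1>b/(4k)$ or $(2k)^{H+2}>n$. So $a$ is at least $n\min\{e^{c_\varepsilon b},n^{1-\varepsilon}\}$, up to a factor depending only on $\varepsilon$. Now (10) finishes the proof. ∎

## V. COMPARISON OF THE CERTIFIED BOUNDS

Theorem 1 gives the following values. Constants may depend on the fixed $b$ or on $\varepsilon$.

| Anticausal order | $p_b$ for $\mu=0$ | $p_b/p_\infty$ for $\tau\ge\sqrt\kappa$ |
|---|---|---|
| $b=0$ | $\Theta(\tau^{-2})$ | $\Theta(\kappa)$ |
| fixed $b\ge1$ | $\Theta(\tau^{-3})$ | $\Theta(\sqrt\kappa)$ |
| $b\ge c_\varepsilon^{-1}\log n$ | $O(\tau^{-4+\varepsilon})$ | $O(\kappa^{\varepsilon/2})$ |
| unrestricted | $\Theta(\tau^{-4})$ | $1$ |

For $\mu=0$, causal multipliers thus certify no better rate for the last gradient than the rate of gradient descent.

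**Corollary 1.** Let $\mu=0$ and fix $\alpha\in(3,4)$. As $\tau\to\infty$, the least order $b$ with $p_b\le\tau^{-\alpha}$ is $\Theta(\log\tau)$.

*Proof.* Apply part 3 of Theorem 1 with $n=\tau$, $A_\tau=\Theta(\tau^2)$ and $\varepsilon<4-\alpha$. ∎

The barrier $\tau^{-3}$ also holds for weighted averages of squared gradients, which are the usual route to bounds on the best iterate.

**Corollary 2.** Let $\mu=0$. Replace $w_\tau^2$ in (2) by $\sum_r\rho_rw_r^2$, where $\rho$ is any probability vector. If the multiplier has width at most $m$, with $m\ge1$, then $p\ge1/(16K^m\tau^3)$.

*Proof.* The proof of $F_\tau\le pA_\tau$ in Appendix A uses only that the performance term is nonnegative. Let $u_t(r)$ be the probability that the chain started at $r$ first enters $[0,t]$ at $t$. In the notation of Appendix A, test (2) with $\xi=0$ and $g=D_t\Gamma\mathbf e_t$. Then $w_r=u_t(r)$ and $g^\top Mv=-D_t$, so $\sum_r\rho_ru_t(r)^2\le D_t$.

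Hence some $r$ has $\sum_tu_t(r)^2/D_t\le\tau$. Lemma 3(a), for the run started at $r$ with $B=\{0\}$, gives $1\le K^mF_\tau\,\tau$. Finally, $A_\tau\le16\tau^2$ by (4). ∎

The fast gradient method attains this dependence on $\tau$ with a causal proof [5, Theorem 2.3].

## VI. CONCLUSION

Causal multipliers are lossless for the terminal distance, but they lose a factor of order $\min\{\tau^2,\kappa\}$ for the squared terminal gradient. One anticausal tap reduces the loss to its square root, and no fixed number of taps improves that exponent. Logarithmically many taps are necessary and sufficient to reach any smaller positive exponent.

The lower bounds concern certificates, so an algorithm may perform better than a given multiplier class can prove. They limit the number of taps, and do not limit the state dimension of a multiplier with infinite impulse response. The constant $K$ is not optimized. We have not determined the true base of the exponential, or whether order $O(\log n)$ comes within a constant factor of $p_\infty$.

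## APPENDIX

### A. Proof of Lemma 2

We begin with a scalar fact. Let $c_0>0$ and $X_0=0$. Suppose that for each $t\ge1$ there are $\alpha,\beta$ with
$$X_t-X_{t-1}=\alpha\beta,\qquad0\le\beta\le\sqrt{X_t},\qquad(\alpha+q\beta)^2\le4(c_0+qX_t).$$
Then $X_t\le c_0A_t$.

Indeed, $\alpha\beta\le(2\sqrt{c_0+qX_t}-q\beta)\beta$, and the right side increases in $\beta$ on $[0,\sqrt{X_t}]$. Hence $X_{t-1}\ge c_0\chi(X_t/c_0)$. The function $\chi$ is strictly convex, with $\chi(0)=0$ and $\chi(A_t)=A_{t-1}\ge0$. So $\chi(A)>A_{t-1}$ for $A>A_t$, and the fact follows by induction.

*The bound on $F_t$.* Let $\Sigma$ be the Schur complement of $M$ onto $[1,t]$. Then $\Sigma^\top=\operatorname{diag}(\lambda_i)(I-P)$, where $P_{ij}$ is the probability that the next visit to $[0,t]$ from $i$ is at $j$. Put $\sigma=(\Sigma\mathbf 1)_t$ and $\sigma'=(\Sigma^\top\mathbf 1)_t$. It follows that
$$\Sigma_{tt}=D_t,\qquad\mathbf 1^\top\Sigma\mathbf 1=F_t,\qquad0\le\sigma'\le\min\{D_t,F_t\}.$$
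One more Schur complement gives $F_t-F_{t-1}=\sigma\sigma'/D_t$, with $F_0=0$.

In (2), take $\xi=1-q$, $w_1=\dots=w_{t-1}=0$ and $g_t=a-q$, with $a$ arbitrary. On $[1,t]$ we then have $g=a\mathbf e_t-q\mathbf 1$ and $v=\mathbf 1-a\mathbf e_t$. Choose the later entries of $g$ so that $(M^\top g)_s=0$ for $s>t$. This gives
$$(1-q)^2p\ge(a\mathbf e_t-q\mathbf 1)^\top\Sigma(\mathbf 1-a\mathbf e_t)=a(\sigma+q\sigma')-a^2D_t-qF_t.$$
Maximize over $a$. The scalar fact then applies with $\alpha=\sigma/\sqrt{D_t}$, $\beta=\sigma'/\sqrt{D_t}$ and $c_0=(1-q)^2p$.

*The bounds on $u_t$ and $V_t$.* Let $\Gamma$ be the inverse of the principal submatrix of $M^\top$ on $[t,\tau]$. Then $\lambda_j\Gamma_{ij}$ is the expected number of visits to $j$ before $[0,t)$, starting from $i$. Applying this description also to the time-reversed chain shows
$$0\le\Gamma_{ij}\le\min\{\Gamma_{ii},\Gamma_{jj}\},\qquad\Gamma_{tt}=1/D_t,\qquad\Gamma_{\tau\tau}=V_t,\qquad\Gamma_{\tau t}=u_t/D_t.\tag{11}$$
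Put $\tilde u_t=D_t\Gamma_{t\tau}$. Then $\tilde u_t^2/D_t\le V_t$. Block inversion gives $V_t-V_{t+1}=u_t\tilde u_t/D_t$, with $V_{\tau+1}=0$.

In (2), take $\xi=0$. Let $g$ vanish before $t$ and equal $\Gamma(a\mathbf e_t-2q\mathbf e_\tau)$ on $[t,\tau]$, where $a=u_t+q\tilde u_t$. Then $v$ vanishes before $t$ and $v_t=-g_t$. So $g^\top Mv=-ag_t-2qv_\tau$. Since $w_\tau^2\ge2(g_\tau+qv_\tau)-1$, we obtain
$$0\ge2g_\tau-ag_t-1=(u_t+q\tilde u_t)^2/D_t-4qV_t-1.$$
This proves the bound on $u_t$. The bound on $V_t$ follows from the scalar fact in reversed time, with $\alpha=u_t/\sqrt{D_t}$, $\beta=\tilde u_t/\sqrt{D_t}$ and $c_0=\frac14$. ∎

### B. Proof of Lemma 3

We first record three elementary facts about capacities. A *passage* from $S$ to $B$ is a piece of the path that starts in $S$, ends in $B$ and avoids both sets in between. Up to the factor $\sum_i\lambda_i$, $\operatorname{cap}(S,B)$ is the long-run frequency of such passages. Passages in the two directions alternate, so capacity is symmetric. By its definition, it is monotone and subadditive in the second argument, hence in both.

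**(C1)** Let $U,W$ be disjoint. Suppose that from every state of $U$, the path stopped at $W$ contains a passage from $S$ to $B$ with probability at least $\theta$. Then $\theta\operatorname{cap}(U,W)\le\operatorname{cap}(S,B)$.

To see this, note that each passage from $W$ to $U$ is followed by such a stopped path, and these paths do not overlap. Now apply the strong Markov property and the ergodic theorem.

**(C2)** Let $h(i)=\mathbb P_i(\text{hit $S$ before }B)$ and $0\le a<a'\le1$. Then
$$\operatorname{cap}(\{h\ge a'\},\{h\le a\})\le\operatorname{cap}(S,B)/(a'-a).$$

Write $U=\{h\ge a'\}$ and $W=\{h\le a\}$. From $U$, the chain hits $S$ before $W$ with probability at least $(a'-a)/(1-a)$. From $W$, it hits $B$ before $S$ with probability at least $1-a$. Applying (C1) twice gives
$$(a'-a)\operatorname{cap}(U,W)\le(1-a)\operatorname{cap}(S,W)\le\operatorname{cap}(S,B).$$

**(C3)** If $t\notin U\cup W$, the chain started at $t$ hits $U$ no later than $W$ with probability at most $\operatorname{cap}(t,U)/\operatorname{cap}(t,W)$.

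This is Wald's identity for the independent excursions from $t$, stopped at the first one that hits $W$.

We now argue by induction on the width, as in the analysis of layered graph traversal [20]. For a run of arbitrary mass, (a) holds with $|\nu|^2$ on the left by scaling. A run of width $0$ has no mass.

*Step 1: (b) for width $m$ implies (a) for width $m$.* Let $t_1$ be the least $t$ with $|\nu_t|\ge\frac12$. More than half of the mass hits $B$ no later than $[0,t_1)$. Let $S$ consist of the points of $\operatorname{supp}\nu$ from which this event has probability at least $\frac14$. Then $S\subset[t_1,t_0]$ and $\nu(S)\ge\frac13$. By (C1),
$$\operatorname{cap}(S,B\cup[0,t_1))\le4\operatorname{cap}(S,B)\le4\operatorname{cap}(\operatorname{supp}\nu,B).$$
So (b) gives (a).

*Step 2: (a) for all widths below $m$ implies (b) for width $m\ge1$.* Put
$$W=B\cup[0,t_1),\qquad F=\operatorname{cap}(S,W),\qquad E=\sum_{t\ge t_1}E_t>0,\qquad h(i)=\mathbb P_i(\text{hit $S$ before }W).$$
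Place mass $E_t$ at the real point $h(t)$, for each $t\in[t_1,t_0]$. By the Hardy–Littlewood inequality, the centered maximal function of this measure exceeds $4E$ on a set of length at most $\frac34$. So there is a real $a\in(0,1)$ with
$$\sum_{t\ge t_1:\ |h(t)-a|\le r}E_t\le8Er\qquad\text{for all }r>0.\tag{12}$$

Let $\eta_s=\nu_s(\{h>a\})$. Then $\eta_{t_0}\ge\frac13$, and $\eta_s=0$ for $s<t_1$. Let $t\ge t_1$ be the least index with $\eta_t\ge\frac14$.

*Case 1: $\eta_{t-1}<\frac18$.* The measure $\nu_{t-1}$ arises from $\nu_t$ by moving the mass at $t$ until it hits $[0,t)\cup B$. So $h(t)>a$ and $\nu_t(t)\theta>\frac18$, where $\theta$ is the probability that this move ends in $\{h\le a\}$. By (C3) and (C2), $\theta\le F/((h(t)-a)D_t)$. Using $\nu_t(t)>\frac18$ and (12),
$$\frac1{64}<\nu_t(t)^2\theta\le\frac{FE_t}{h(t)-a}\le8FE.$$
This proves (b).

*Case 2: $\eta_{t-1}\ge\frac18$.* For $k\ge0$, define
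$$R_k=\{2^{-k-1}<h-a\le2^{-k}\},\qquad N_k=\{2^{-k-2}<h-a<2^{-k+1}\}.$$
Choose a residue class of $k$ modulo $3$ whose sets $R_k$ carry $\nu_{t-1}$-mass at least $\frac1{24}$. The sets $N_k$ in this class are pairwise disjoint and do not meet $W$.

For each $k$ in the class with $\nu_{t-1}(R_k)>0$, start a new run at time $t-1$. Its initial measure is $\nu_{t-1}$ restricted to $R_k$, and its absorbing set is the complement $N_k^c$. At each time $s$, its measure is supported in $N_k$ and dominated by $\nu_s$. By (12), its total energy is at most $16\cdot2^{-k}E$. By (C2) and subadditivity,
$$\operatorname{cap}(R_k,N_k^c)\le(2^{k+2}+2^k)F.$$
So for each new run, capacity times energy is at most $80FE$.

It remains to bound the widths. All new runs have vanished by time $t_1-1$. At each time $s\in[t_1,t-1]$ we have $|\nu_s|\ge\frac12$ and $\eta_s<\frac14$. Hence at least one point of $\operatorname{supp}\nu_s$ lies outside every $N_k$.

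Number the new runs $i=1,2,\dots$ by decreasing lifetime. While run $i$ has mass, so do runs $1,\dots,i-1$, and their supports are disjoint. Therefore run $i$ has width at most $m-i$. By the induction hypothesis, its initial mass is at most $(80K^{m-i}FE)^{1/2}$. Summing over $i$ gives
$$\frac1{24}\le2\,(80K^{m-1}FE)^{1/2}.$$
Thus $4\le737280\,K^{m-1}FE\le K^mFE$, which is (b). ∎
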